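# Shortest Cycle Bases Need Linear Weisfeiler–Leman Dimension, Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle bases are a useful source of structural features for graph neural networks. Yan et al. showed that the lengths in a shortest cycle basis (SCB) separate a pair of graphs that the 4-dimensional Weisfeiler–Leman test (4-WL) does not. Such a separation may rest on a single cycle, so it leaves open whether a conventional network can still estimate these features accurately. We prove that it cannot. For every prime $p$, we construct two $n$-vertex graphs of bounded degree that $\Omega(n)$-WL does not distinguish. Over $\mathbb F_p$, an SCB of the first consists entirely of triangles, whereas a constant fraction of any SCB of the second consists of longer cycles. Hence no model of sublinear WL dimension approximates the total SCB length within a factor $1+\varepsilon$, or Betti numbers and sparse matrix ranks within an additive $\varepsilon n$. Both the dimension and the gap are optimal up to constant factors. Real coefficients behave differently: 5-WL determines all SCB lengths exactly, and 4-WL does not.

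## 1 Introduction

The expressive power of a graph neural network is usually measured against the Weisfeiler–Leman (WL) hierarchy. Message passing is bounded by its first level [1, 2], and invariant networks of tensor order $k$ are bounded by $k$-WL [3]. Since higher orders are expensive, many models supply precomputed structural features instead, and cycles are a common choice.

Yan et al. [4] proposed two encodings of the whole cycle space: (1) CycleNet, which uses the orthogonal projector onto the real cycle space; and (2) CycleNet-PEOI, which uses a shortest cycle basis (SCB) over $\mathbb F_2$. They showed that the SCB lengths distinguish a pair of 4-WL equivalent graphs.

For learning, exact separation is a weak guarantee. A network that mistakes one basis cycle in a million has still learned the distribution of lengths. The standard lower bounds permit this. The construction of Cai, Fürer and Immerman (CFI) [5] hides one bit from $\Theta(n)$-WL. Joining $t$ smaller copies hides $t$ bits, but only from $\Theta(n/t)$-WL. These examples are consistent with $k$-WL estimating the distribution of SCB lengths to accuracy $O(1/k)$.

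The goal of this paper is to decide whether cycle features can be approximated inside the hierarchy. The answer depends on the coefficient field. Our contributions are the following.

- In Section 4, we construct graphs in which twisting a linear system removes a linear number of homology classes at once.
- We prove that over $\mathbb F_p$, bounded-degree graphs can be $\Omega(n)$-WL equivalent and still differ in $\Omega(n)$ of their SCB lengths (Theorem 4.2). This gives optimal lower bounds for approximating SCB length, Betti numbers and rank (Corollary 4.3).
- We prove that over $\mathbb R$, the least level that determines the SCB lengths of all graphs is exactly five (Theorem 4.4).

## 2 Related Works

**Cycle features and expressive power.** Cellular networks pass messages through selected cycles [6], and persistent homology summarizes cycles along a filtration [7]. Eitan et al. [8] showed that higher-order message passing cannot compute homology exactly. On the positive side, Elek [9] proved that the real Betti numbers of bounded-degree complexes can be estimated from local statistics. Rational rank is also definable in fixed-point logic with counting [10]. Our upper bound over $\mathbb R$ uses the same trace method, together with the relation between shortest bases and Rips-type complexes [11]. The new content of Theorem 4.4 is the exact level.

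**Lower bounds for the WL hierarchy.** Solvability of linear systems over finite fields escapes every fixed level [5, 12]. Robust versions give linear gaps for the number of satisfiable equations [13] and for approximate isomorphism [14]. They give no such gap for rank, because changing the right-hand side of a system changes the rank of its augmented matrix by at most one. We know of no published construction that hides a constant fraction of the rank of a sparse matrix from an unbounded WL level. Our Duplicator strategy follows the expansion method of Ben-Sasson and Wigderson [15], as used in [13].

**Codes with multiplication.** Handling many secrets at once by multiplying codewords is the idea of packed secret sharing [16]. We need it for expander codes [17] whose local codes are Reed–Solomon codes of low rate. Counting constraints gives no positive global rate in this regime, which is studied in [18, 19, 20]. Appendix C proves the constant-degree statement that we need. Its geometry is the function-field counterpart of the supersingular locus of a Hilbert modular surface [21, 22].

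## 3 Preliminaries

**Shortest cycle basis.** Input graphs are simple, connected and unlabelled, with $n$ vertices and $m$ edges. Fix a field $\mathbb F$ and orient the edges. The signed incidence vectors of cycles span the cycle space, of dimension $g=m-n+1$. An *SCB over $\mathbb F$* is a basis of cycles with minimum total length, and we denote this length by $W_{\mathbb F}(G)$. The case $\mathbb F=\mathbb F_2$ is the one used in [4].

Let $Z_r(G)$ be the span of the cycles of length at most $r$. It contains the vector of every closed walk of length at most $r$. By the greedy algorithm, every SCB has exactly $\dim Z_r(G)$ members of length at most $r$. Thus the lengths do not depend on the choice of SCB.

A simplicial complex is *flag* if every clique of its graph is a simplex. If $G$ is the graph of a flag complex $X$, then
$$g-\dim Z_3(G)=\dim H_1(X;\mathbb F). \tag{1}$$

**The WL hierarchy.** We number the levels as in [4], so that 2-WL is colour refinement. Write $G\equiv_k H$ if $k$-WL does not distinguish $G$ and $H$. For $k\ge2$, this is equivalence in $C^k$, the first-order logic with counting and $k$ variables.

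It is also equivalent to Duplicator winning the bijective $k$-pebble game [5, 23]. In each round, Spoiler lifts one of $k$ pairs of pebbles, and Duplicator chooses a bijection $V(G)\to V(H)$. Spoiler then places the pair on a vertex and its image. Duplicator must keep the pebbled map a partial isomorphism. We use a standard sufficient condition.

**Lemma 3.1.** *Partition $V(G)$ and $V(H)$ into corresponding blocks. Give each block a* scope*, which is a set of at most $\rho$ variables. Suppose a family of* good *assignments, each on at most $\rho k$ variables, satisfies the following.*

1. *The empty assignment is good, and restrictions of good assignments are good. Every good assignment has a good extension to any larger set of at most $\rho k$ variables.*
2. *A good assignment on the scope of a block determines a bijection from that block to its partner.*
3. *For a good assignment on $U$, the bijections for all blocks with scope inside $U$ together form an isomorphism of induced subgraphs.*

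*Then $G\equiv_kH$.*

*Proof.* Duplicator maintains a good assignment on the scopes of the pebbled blocks that sends each pebble to its partner. When a pair is lifted, she restricts the assignment. For each block separately, she chooses a good extension to its scope and plays the resulting bijection on that block. She keeps the extension for the block that Spoiler selects. ∎

**Reed–Solomon codes.** Let $K$ be a finite field and $d=|K|+1$. Identify $d$ coordinates with $\mathbb P^1(K)$, and fix a representative vector for each point. An *RS code of degree $j<d$* is
$$\{(\mu_P\,h(P))_P:\ h\text{ a binary form of degree }j\},$$
where the *multipliers* $\mu_P$ are nonzero. It has dimension $j+1$, any $j+1$ coordinates can be prescribed, and a nonzero word has at most $j$ zeros. Coordinatewise multiplication adds degrees and multiplies multipliers.

## 4 Twisted Code Complexes

### 4.1 Framework

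A CFI graph hides whether a sparse system $\delta x=s$ is solvable. In the homogeneous system $\delta y=fs$, with one scalar unknown $f$, this bit changes the dimension of the solution space by one.

To hide many dimensions, we let $f$ be a codeword and multiply coordinatewise. If $f$, $x$ and $y$ are locally polynomials of low degree, then a local solution of $\delta x=s$ still gives a local symmetry $y\mapsto y+fx$. The words $f$ must also form a space of linear dimension. The following proposition, proved in Appendix C, provides such a space.

**Proposition 4.1.** *Let $q>4$ be a prime power, $K=\mathbb F_{q^2}$ and $d=q^2+1$. There is a sequence of connected bipartite $d$-regular multigraphs $\Gamma$, whose vertex numbers $v$ tend to infinity with bounded consecutive ratios, such that:*

1. *The second largest adjacency eigenvalue of $\Gamma$ is at most $2q$.*
2. *There are RS codes $A_u$ of degree $3(q-1)$ on the sets $E(u)$ of edges at the vertices $u$, for which*
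$$\mathcal T=\{f\in K^{E(\Gamma)}: f|_{E(u)}\in A_u\text{ for all }u\}$$
*has dimension at least $v$.*

### 4.2 Encoding a code in the cycle space

Fix a prime $p$ and a power $q\ge2^{10}$ of $p$. Take $\Gamma$ from Proposition 4.1, and let $E$ be its edge set. Constants may depend on $q$, but not on $\Gamma$.

**Points and lines.** The *points* are the elements of $\Omega=E\times E$, and $N=|\Omega|$. The *row lines* $E(u)\times\{e\}$ and the *column lines* $\{e\}\times E(u)$ are indexed by a vertex $u$ and an edge $e$. Each line has $d$ points, each point lies on four lines, and there are $4N/d$ lines.

Every line $\ell$ carries three RS codes, all using the same identification with $\mathbb P^1(K)$:

- $A_\ell$ is the copy of $A_u$, of degree $a=3(q-1)$.
- $B_\ell$ has degree $b=\lfloor d/40\rfloor$. Its multipliers are chosen in Lemma A.2.
- $C_\ell$ has degree $a+b$ and the product multipliers, so that $A_\ell B_\ell\subseteq C_\ell$.

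Our choice of $q$ gives $a+2q+1\le d/40$ and $\dim C_\ell\le d/20$. Put
$$\mathcal C=\{f\in K^\Omega:f|_\ell\in A_\ell\text{ for all }\ell\}=\mathcal T\otimes\mathcal T,\qquad \dim_K\mathcal C\ge v^2=4N/d^2. \tag{2}$$

**The linear system.** For a *twist* $s\in K^\Omega$, let $\mathrm{Sol}(s)$ be the space of pairs $f\in\mathcal C$, $y\in\bigoplus_\ell C_\ell$ with
$$(\delta y)(P):=\sum_{\ell\ni P}y_\ell(P)=f(P)s(P)\qquad\text{for all }P\in\Omega. \tag{3}$$
To write this locally, set $V_\ell=A_\ell\oplus C_\ell$. Let $V_P(s)\subseteq\bigoplus_{\ell\ni P}V_\ell$ consist of the tuples $(f_\ell,y_\ell)$ in which the four values $f_\ell(P)$ agree and (3) holds at $P$. Then $\mathrm{Sol}(s)$ is the subspace of $\bigoplus_\ell V_\ell$ defined by these local conditions. Below, duals and annihilators of these spaces are taken over $\mathbb F_p$.

**The base.** Subdivide each edge of $\Gamma$ once to obtain $\Gamma'$. Points and lines are vertices of the square complex $\Gamma'\times\Gamma'$. Each incidence $P\in\ell$ is an edge $e_{P\ell}$, directed from $P$ to $\ell$.

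Choose a spanning tree of $\Gamma'$, with fundamental cycles $\gamma_j$, and choose distinct vertices $w_j$ of $\Gamma'$. Glue a disc along each $\gamma_j\times\{w_j\}$ and each $\{w_j\}\times\gamma_j$. Triangulate each disc by a zigzag, without new vertices. Every vertex lies on at most two discs. The resulting complex $Y$ has bounded degree, $\Theta(N)$ cells and $H_1(Y;\mathbb Z)=0$.

**The complex.** Obtain $X(s)$ from $Y$ by attaching the following cells.

- At each line $\ell$, attach a loop $g_{\ell,\alpha}$ for every $\alpha\in V_\ell^*$. For every ordered pair $\alpha,\beta$, attach a triangle along $g_{\ell,\alpha}\,g_{\ell,\beta}\,g_{\ell,\alpha+\beta}^{-1}$.
- At each point $P$, fix an order of its four lines. For every $(\alpha_\ell)_{\ell\ni P}\in V_P(s)^\perp$, attach a 12-gon along $\prod_{\ell\ni P}e_{P\ell}\,g_{\ell,\alpha_\ell}\,e_{P\ell}^{-1}$.

For $L=2^j\ge4$, let $G_L(s)$ be the graph of the $j$-th barycentric subdivision of $X(s)$. We will compare $G_L(0)$ with $G_L(s)$ for a suitable twist $s$.

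### 4.3 Theoretical analysis

**Finite coefficients.** Our main result is proved in Appendix A.

**Theorem 4.2.** *For every prime $p$ and every $L\in\{4,8,16,\dots\}$, there are constants $c>0$ and $\Delta$ with the following property. For all sufficiently large $n$, there are connected $n$-vertex graphs $G,H$ of maximum degree at most $\Delta$ such that:*

1. *$G\equiv_{\lfloor cn\rfloor}H$.*
2. *Every SCB of $G$ over $\mathbb F_p$ consists of triangles.*
3. *Every SCB of $H$ over $\mathbb F_p$ consists of triangles and at least $cn$ cycles of length $L$.*

Both linear bounds are optimal in order. Level $n$ identifies every $n$-vertex graph, and a cycle basis of a bounded-degree graph has $O(n)$ members.

**Comparison with existing models.** Say that a function of graphs *has WL dimension at most $k$* if it is constant on $\equiv_k$-classes. This includes invariant networks of tensor order $k$, of any depth and width [3].

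**Corollary 4.3.** *For each prime $p$ there are $c,\varepsilon>0$ and $\Delta$ such that the following hold for all large $n$.*

1. *No function of WL dimension at most $cn$ approximates $W_{\mathbb F_p}$ within a factor $1+\varepsilon$ on all $n$-vertex graphs of degree at most $\Delta$.*
2. *No such function approximates the first $\mathbb F_p$-Betti number of the clique complex within $\varepsilon n$ on these graphs.*
3. *There are two binary matrices, with $\Theta(n)$ rows and columns of bounded weight, whose $\mathbb F_2$-ranks differ by $\Omega(n)$ and whose bipartite graphs are $\Omega(n)$-WL equivalent.*

*Proof.* Take $L=4$. The two graphs have the same $g\le\Delta n/2$. Their total lengths are $3g$ and at least $3g+cn$, which gives the first claim. The second follows from (1). For the third, take $p=2$ and use the edge–triangle incidence matrices, whose ranks are $\dim Z_3$. The equivalence argument of Appendix A applies with edges and triangles in place of vertices. ∎

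By contrast, CycleNet-PEOI computes $W_{\mathbb F_2}$ by summing the entries of its cycle incidence matrix, whichever SCB it is given. After averaging over edges, it separates the graphs of Theorem 4.2 (with $p=2$) by a constant margin.

**Choice of the coefficient field.** Theorem 4.2 has no real analogue, as we prove in Appendix B.

**Theorem 4.4.** *If $G\equiv_5H$, then $G$ and $H$ have the same SCB lengths over $\mathbb R$. There are two graphs on 64 vertices with $G\equiv_4H$ and different SCB lengths over $\mathbb R$.*

The table gives the WL level needed on $n$-vertex graphs.

| Coefficients | Exact SCB lengths | Total length within a factor $1+\varepsilon$ |
|---|---|---|
| $\mathbb R$ | $5$ | at most $5$ |
| $\mathbb F_p$ | $\Theta(n)$ | $\Theta(n)$, for small fixed $\varepsilon$ |

## 5 Conclusion

Over a finite field, the length distribution of a shortest cycle basis cannot be estimated to arbitrary constant accuracy at any sublinear level of the WL hierarchy. Over the reals, one fixed level determines it exactly. The choice of $\mathbb F_2$ in a cycle encoding therefore provides information that no fixed tensor order can replace.

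**Limitations.** These are worst-case results, and we report no experiments. The degree bound in Theorem 4.2 is very large and $c$ is very small. We prove a gap of $1+\varepsilon$ in total length, and we do not know whether the ratio can be unbounded.

## References

[1] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[2] C. Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.

[3] W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.

[4] Z. Yan, T. Ma, L. Gao, Z. Tang, C. Chen, Y. Wang. Cycle invariant positional encoding for graph representation learning. LoG, 2023. arXiv:2311.14333.

[5] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[6] C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. NeurIPS, 2021.

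[7] R. Ballester, B. Rieck. On the expressivity of persistent homology in graph learning. LoG, 2024.

[8] Y. Eitan et al. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. ICLR, 2025.

[9] G. Elek. Betti numbers are testable. arXiv:0907.5302.

[10] A. Dawar, M. Grohe, B. Holm, B. Laubner. Logics with rank operators. LICS, 2009.

[11] Ž. Virk. 1-dimensional intrinsic persistence of geodesic spaces. J. Topol. Anal., 2020.

[12] A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. Theoret. Comput. Sci., 2009.

[13] A. Atserias, A. Dawar. Definable inapproximability: new challenges for Duplicator. J. Logic Comput., 2019.

[14] R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.

[15] E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. J. ACM, 2001.

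[16] M. Franklin, M. Yung. Communication complexity of secure computation. STOC, 1992.

[17] M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inform. Theory, 1996.

[18] I. Dinur, S. Liu, R. Y. Zhang. New codes on high dimensional expanders. arXiv:2308.15563.

[19] S. Kopparty, I. Tamo. Algebraic expander codes. arXiv:2603.24788.

[20] S. J. S. Tan, G. Zhu. Addressable transversal CCZ gates on almost good quantum LDPC codes and nearly optimal magic state protocols. arXiv:2611.23762.

[21] E. Bachmat, E. Goren. On the non ordinary locus in Hilbert–Blumenthal surfaces. Math. Ann., 1999.

[22] Y. Tian, L. Xiao. Tate cycles on some quaternionic Shimura varieties mod $p$. Duke Math. J., 2019.

[23] L. Hella. Logical hierarchies in PTIME. Inform. Comput., 1996.

[24] L. Lafforgue. Chtoucas de Drinfeld et conjecture de Ramanujan–Petersson. Astérisque 243, 1997.

[25] E. Lau. On degenerations of $\mathcal D$-shtukas. Duke Math. J., 2007.

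[26] D. Mumford. Lectures on Curves on an Algebraic Surface. Princeton University Press, 1966.

# Appendix

## A Proof of Theorem 4.2 in the main paper

We first establish expansion and choose the twist. We then compute the SCB lengths and give Duplicator's strategy.

For a vertex set $U$ of $\Gamma$, let $e(U)$ be the number of edges inside $U$. The eigenvalue bound gives
$$2e(U)\le |U|\,\bigl(d|U|/v+2q\bigr). \tag{4}$$

**Expansion.** Call a line *light* for $T\subseteq\Omega$ if it contains between $1$ and $d/40$ points of $T$. Put $\eta=1/6400$ and $\kappa=1/(32d^2)$.

**Lemma A.1.** *Every $T\subseteq\Omega$ with $|T|\le\eta^2N$ has at least $\kappa|T|$ light lines.*

*Proof.* First take $F\subseteq E$ with $|F|\le\eta|E|$. Let $U$ be the set of vertices that meet more than $d/40$ edges of $F$. Then $|U|\le80|F|/d\le40\eta v$, and (4) gives
$$e(U)\le|F|\,(1600\eta+80q/d)\le|F|/2.$$
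So at least half the edges of $F$ have an endpoint outside $U$. Hence at least $|F|/(2d)$ vertices meet between $1$ and $d/40$ edges of $F$.

Now let $T_0$ be the part of $T$ in those rows $E\times\{e\}$ that contain at most $\eta|E|$ points of $T$. Put $T_1=T\setminus T_0$. If $|T_0|\ge|T|/(16d)$, the previous paragraph, applied to each such row, gives at least $\kappa|T|$ light row lines.

Suppose instead that $|T_0|<|T|/(16d)$. The set $T_1$ occupies at most $\eta|E|$ rows, so it has at most $\eta|E|$ points in every column. Thus at least $|T_1|/(2d)\ge|T|/(4d)$ column lines are light for $T_1$. At most $2|T_0|\le|T|/(8d)$ of them meet $T_0$. The others are light for $T$. ∎

**Choice of the twist.**

**Lemma A.2.** *The multipliers of the codes $B_\ell$ and a twist $s^*$ can be chosen so that $\mathrm{Sol}(s^*)=0$.*

*Proof.* We first make $\delta$ injective on $\bigoplus C_\ell$. Choose all multipliers of the $B_\ell$ independently and uniformly in $K^\times$. The multipliers of the $C_\ell$ are then also independent and uniform.

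Call two lines adjacent if they share a point. Each line has at most $3d$ neighbours. For a nonempty connected set $J$ of lines, let $\mathcal E_J$ be the event that some $y\in\ker\delta$ has $y_\ell\ne0$ exactly for $\ell\in J$. The restriction of a kernel vector to a connected component of its support is again in the kernel. It therefore suffices to avoid all the events $\mathcal E_J$.

Let $|J|=t$. There are at most $|K|^{td/20}$ ways to choose nonzero forms of degree $a+b$ on the lines of $J$. For each choice, at least $t(d-d/20)/4\ge td/5$ points receive a nonzero term in $\delta y$. At each such point the sum vanishes with probability at most $1/(|K|-1)\le|K|^{-1/2}$, independently of the other points. Hence
$$\Pr(\mathcal E_J)\le|K|^{-td/20}\le(18\mathrm e d)^{-t}.$$

The event $\mathcal E_J$ depends only on the multipliers of the lines in $J$. A given line lies in at most $(3\mathrm ed)^t$ connected sets of size $t$. With $z_J=(9\mathrm ed)^{-|J|}$, we therefore have $\sum_{J\ni\ell}z_J\le1/2$, and so
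$$z_J\prod_{J'\cap J\ne\emptyset}(1-z_{J'})\ge z_J\,2^{-|J|}\ge\Pr(\mathcal E_J).$$
The Lovász local lemma gives multipliers that avoid all these events. Fix such multipliers.

Next we bound the distance of $\mathcal C$. Take a nonzero word of $\mathcal T$, and let $U$ be the set of vertices where its restriction is nonzero. Each of these vertices meets at least $d-a$ nonzero edges, all inside $U$. By (4), $|U|/v\ge(d-a-2q)/d\ge39/40$. So the word has weight at least $(39/40)^2|E|$. Consequently, every nonzero $f\in\mathcal C=\mathcal T\otimes\mathcal T$ has weight at least $(39/40)^4N>N/2$.

The image of $\delta$ has dimension at most $(4N/d)(d/20)=N/5$. The row lines from one side of the bipartition of $\Gamma$ partition $\Omega$, so $\dim\mathcal C\le N/20$. For uniform $s\in K^\Omega$, the product $fs$ is uniform among the vectors supported on the support of $f$. Thus
$$\Pr\bigl(fs\in\operatorname{im}\delta\text{ for some nonzero }f\in\mathcal C\bigr)\le|K|^{N/20+N/5-N/2}<1.$$
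Choose $s^*$ outside this event. Equation (3) then forces $f=0$, and injectivity forces $y=0$. ∎

**The SCB lengths.** Since $H_1(Y)=0$, the attached loops generate $H_1(X(s);\mathbb F_p)$. The triangles at $\ell$ reduce the span of its loops to $V_\ell^*$. The polygons at $P$ impose the relations $V_P(s)^\perp$. Therefore
$$H_1(X(s);\mathbb F_p)\;\cong\;\Bigl(\bigoplus_\ell V_\ell^*\Bigr)\Big/\sum_PV_P(s)^\perp\;\cong\;\mathrm{Sol}(s)^*. \tag{5}$$
This space is zero for $s=s^*$. For $s=0$, every pair $(f,0)$ with $f\in\mathcal C$ is a solution, so its dimension is at least $4N/d^2$ by (2).

The first barycentric subdivision of $X(s)$ is a regular cell complex. Every later subdivision is the order complex of a poset, and hence is a flag complex. In the second subdivision, every homologically nontrivial cycle therefore has length at least four.

Each further subdivision at least doubles this lower bound. Indeed, a closed walk of length $r$ in the subdivision is a cyclic sequence of simplices in which consecutive ones are comparable. Shortcut monotone runs, so that the inclusions alternate, and choose a vertex in each locally minimal simplex. Consecutive chosen vertices lie in a common simplex. They form a homotopic closed walk of length at most $r/2$ in the previous complex.

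Thus every cycle of $G_L(s)$ shorter than $L$ lies in $Z_3$. The subdivided loops have length $L$ and generate the homology, so $Z_L$ is the whole cycle space. By (1) and (5), every SCB of $G_L(s)$ consists of triangles and exactly $\dim_{\mathbb F_p}\mathrm{Sol}(s)$ cycles of length $L$.

**Local solutions of the twisted system.** Fix any twist $s$, and put $k=\lfloor\kappa\eta^2N/8\rfloor$. For a set $U$ of at most $4k$ lines, define
$$\mathcal N(U)=\{h\in K^\Omega:\ |\operatorname{supp}h|\le\eta^2N,\ \ h|_\ell\perp B_\ell\text{ for all }\ell\notin U\}.$$
Here orthogonality refers to the standard $K$-bilinear form.

If $\ell$ is light for $\operatorname{supp}h$, then $h|_\ell\not\perp B_\ell$, because any $b+1$ coordinates of $B_\ell$ can be prescribed. So for $h\in\mathcal N(U)$, all light lines lie in $U$, and Lemma A.1 gives
$$|\operatorname{supp}h|\le|U|/\kappa\le\eta^2N/2.$$
It follows that $\mathcal N(U)$ is closed under addition, and hence is a subspace. It also follows that $\mathcal N(\emptyset)=0$.

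Call an assignment $(x_\ell\in B_\ell)_{\ell\in U}$ *good* if
$$\sum_{\ell\in U}\langle h|_\ell,x_\ell\rangle=\langle h,s\rangle\qquad\text{for all }h\in\mathcal N(U). \tag{6}$$
The empty assignment is good, and restrictions of good assignments are good.

Now let $x$ be good on $U\subseteq U'$, where $|U'|\le4k$. The conditions (6) for $U'$ form a linear system in the new variables, indexed linearly by the subspace $\mathcal N(U')$. This system is inconsistent only if some $h\in\mathcal N(U')$ gives a false equation in which no new variable occurs. Such an $h$ lies in $\mathcal N(U)$, so its equation holds. Thus $x$ has a good extension to $U'$.

Finally, if all four lines through $P$ lie in $U$, then the unit vector at $P$ lies in $\mathcal N(U)$. Every good assignment on $U$ then satisfies
$$\sum_{\ell\ni P}x_\ell(P)=s(P). \tag{7}$$

**The graphs are $k$-WL equivalent.** For $x_\ell\in B_\ell$, define an automorphism of $V_\ell$ by
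$$\varphi_\ell(f,y)=(f,\ y+fx_\ell).$$
If (7) holds, then $\bigoplus_{\ell\ni P}\varphi_\ell$ maps $V_P(0)$ onto $V_P(s)$. The maps $\alpha\mapsto\alpha\circ\varphi_\ell^{-1}$ therefore carry $V_P(0)^\perp$ onto $V_P(s)^\perp$. They also permute the loops and triangles at each line.

Let $X(s)[U]$ consist of $Y$, the cells at the lines in $U$, and the polygons at the points whose four lines lie in $U$. We have shown that a good assignment on $U$ induces an isomorphism $X(0)[U]\to X(s)[U]$ that fixes $Y$. After subdivision, these subcomplexes give induced subgraphs.

Partition the vertices of $G_L(0)$ and $G_L(s)$ according to the open cell that contains them:

- one block for $Y$, with empty scope;
- one block for the cells at each line $\ell$, with scope $\{\ell\}$;
- one block for the polygons at each point, with its four lines as scope.

Lemma 3.1 applies with $\rho=4$ and gives $G_L(0)\equiv_kG_L(s)$.

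**Conclusion of the proof.** Take $G=G_L(s^*)$ and $H=G_L(0)$. The local spaces have bounded size, so both graphs have bounded degree and $\Theta(N)$ vertices. Both $k$ and $4N/d^2$ are $\Omega(N)$. The available sizes have bounded consecutive ratios. We reach every large $n$ by attaching a path of length $O(N)$ at the same base vertex in both graphs, and adding this path to the base block. ∎

## B Proof of Theorem 4.4 in the main paper

**5-WL determines the lengths.** Fix $r\ge3$. Let $R$ be the set of ordered pairs of vertices at distance at most $r/2$. Let $T$ be the set of ordered triples whose three pairwise distances sum to at most $r$. Repeated vertices are allowed. By the triangle inequality, every pair from a triple in $T$ lies in $R$. Define $D:\mathbb R^R\to\mathbb R^T$ by
$$(Dy)(u,v,w)=y(u,v)+y(v,w)-y(u,w).$$

We claim that $\dim\ker D=m-\dim Z_r$. Let $y\in\ker D$. The triples $(u,u,u)$ and $(u,v,u)$ show that $y$ is antisymmetric. For a closed walk $v_0,\dots,v_j=v_0$ with $j\le r$, every triple $(v_0,v_i,v_{i+1})$ lies in $T$. Telescoping shows that $y$ sums to zero along the walk. In the same way, $y(u,v)$ is the sum of $y$ along a shortest path from $u$ to $v$.

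Conversely, an antisymmetric edge function that annihilates $Z_r$ extends to an element of $\ker D$ by summing along shortest paths. So $\ker D$ is isomorphic to the annihilator of $Z_r$, which proves the claim.

Each fixed distance is definable with three variables. The value $(D^{\mathsf T}Dy)(u,v)$ is a sum, over all $w$ with $(u,v,w)\in T$, of a fixed signed combination of values of $y$ on pairs from $\{u,v,w\}$. By induction on $j$, the $((u,v),(a,b))$ entry of $(D^{\mathsf T}D)^j$ is thus determined by the $C^5$-type of $(u,v,a,b)$. The inductive step counts over the single extra variable $w$.

If $G\equiv_5H$, then all powers of the two matrices $D^{\mathsf T}D$ have equal traces, so the matrices have equal spectra. They are real symmetric, and $\ker D^{\mathsf T}D=\ker D$. Hence $\dim Z_r(G)=\dim Z_r(H)$ for every $r$.

**A pair that 4-WL cannot distinguish.** Let $F$ be the graph on $\mathbb Z_8$ with *short* edges $\{i,i+1\}$ and *long* edges $\{i,i+2\}$. Its triangles are the eight consecutive triples. For $t\in\mathbb F_2^8$, define the CFI graph $F_t$ as follows. Its vertices are the pairs $(i,\xi)$, where $\xi$ assigns bits with sum $t_i$ to the four edges at $i$. Two vertices above adjacent $i,j$ are joined if they agree on the edge $ij$. This graph is connected and has 64 vertices. We compare $F_0$ with $F_t$ for a unit vector $t$.

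Call a choice of one vertex $(i,x_i)$ of $F_t$ above each $i\in U$ *good* if the choices agree on the edges inside $U$. If $|U|\le3$, a good choice extends to any further base vertex, because one of its four edges is unconstrained and can correct the parity. The translations $(i,\xi)\mapsto(i,\xi+x_i)$ satisfy Lemma 3.1 with $\rho=1$. So $F_0\equiv_4F_t$.

**The real SCB distinguishes the pair.** Let $\mathcal K_t$ be the space of real antisymmetric edge functions on $F_t$ that sum to zero on every triangle. Its dimension is $m-\dim Z_3(F_t)$.

The binary cycle space $\mathcal A$ of $F$ acts on $F_t$ by translation, so $\mathcal K_t$ splits according to the characters $\chi$ of $\mathcal A$. For each edge $ij$, the graph $F-\{i,j\}$ is connected. Hence $\mathcal A$ is transitive on the edges above $ij$, and the stabilizer is the cycle space of $F-\{i,j\}$. The $\chi$-functions above $ij$ form a line if $\chi$ is trivial on this stabilizer, and they vanish otherwise. Translation by a path moves the nonzero entry of $t$ to any chosen vertex, and commutes with $\mathcal A$.

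Suppose first that $\chi$ is nontrivial on a triangle, say $\{-1,0,1\}$. Only edges that meet this triangle can carry $\chi$-functions. These edges, and all triangles that contain them, avoid vertex $4$. Placing the twist at $4$ shows that the $\chi$-parts of $\mathcal K_0$ and $\mathcal K_t$ have equal dimension.

The eight triangles are independent and $\dim\mathcal A=9$, so two characters remain. The trivial character gives the triangle equations of $F$ in both graphs. The other is $\chi(z)=(-1)^{|z\cap S_i|}$, where
$$S_i=\bigl\{\{i,i+1\},\{i-1,i+1\},\{i,i+2\}\bigr\}.$$
This does not depend on $i$, because $S_{i-1}\triangle S_i$ is the set of edges at $i$.

The cycle $(i-1,i+1,i+3,i+4,i+5,i+6)$ avoids $i$ and $i+2$, and meets $S_i$ once. So $\chi$-functions vanish above long edges. Above the short edge from $i$ to $i+1$, they have the form $c_i(-1)^{\xi(S_i)}$. Here $\xi(S_i)$ is the sum of the bits that the two endpoints assign to $S_i$. The triangle equations become
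$$c_{i-1}+(-1)^{t_i}c_i=0\qquad(i\in\mathbb Z_8).$$
Their solution space has dimension one for $t=0$, and dimension zero for a unit vector $t$. Thus a real SCB of $F_t$ has exactly one more triangle than a real SCB of $F_0$. ∎

## C Proof of Proposition 4.1 in the main paper

The vertices of $\Gamma$ will be rational curves on a surface, and its edges will be their intersection points. Codewords will come from sections of a line bundle on the surface.

**Results used.** Let $X=\mathbb P^1_{\mathbb F_q}$. Fix a closed point $x$ of degree two and another closed point $w$. Let $\mathcal D$ be a sheaf of maximal orders in a quaternion division algebra over $\mathbb F_q(X)$. We take this algebra to be split at $x$ and $w$, and ramified at sufficiently many other places. Let $X'$ be the split locus with $w$ removed, and put $I=i\cdot w$ for an integer $i\ge1$.

A *bundle* over an $\mathbb F_q$-scheme $T$ is a locally free right $\mathcal D\boxtimes\mathcal O_T$-module of rank one on $X\times T$, trivialized on $I\times T$. Write $\tau$ for pullback by the $q$-Frobenius of $T$. A *shtuka* with legs $x_0,x_1\in X'(T)$ is a diagram of bundles
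$$\mathcal E\hookrightarrow\mathcal E'\hookleftarrow\tau\mathcal E$$
compatible with the trivializations. The two cokernels must be supported on the graphs of $x_0$ and $x_1$ respectively, and be locally free of rank two over $\mathcal O_T$. We use the following published results.

- **(S1)** For large $i$, the shtukas with $\mathcal E$ of a fixed degree are parametrized by a smooth proper scheme of relative dimension two over $X'\times X'$. Increasing $i$ by one gives a finite étale cover of bounded degree. See [24, Chapters I and IV] for the moduli spaces, and [25, Theorem A] for properness under the ramification hypothesis.
- **(S2)** A bundle $\mathcal F$ with an isomorphism $\tau\mathcal F\cong\mathcal F$ is, étale locally on $T$, pulled back from a bundle on $X$. This is Drinfeld's descent lemma [24, Chapter I].

A bundle on $X$ has no nontrivial automorphism that preserves its trivialization. Indeed, its endomorph$\text{ism}$ ring is a finite subring of a division algebra, hence a field, and this field injects modulo $I$. So the objects in (S2) are locally constant on $T$.

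We also use adjunction, Riemann–Roch and the Hodge index theorem on smooth projective surfaces, and the inequality $\dim\operatorname{Pic}^0\ge h^1(\mathcal O)-h^2(\mathcal O)$ [26, Lecture 27].

**The surface.** Take as legs the two $K$-points $x_0,x_1$ above $x$. By (S1), the fibre over them is a smooth proper surface $S$ over $K$, and so it is projective.

Let $z$ be a uniformizer at $x$. The completion of $\mathcal D$ at $x$ is a $2\times2$ matrix algebra. By Morita equivalence, the completion of $\mathcal E$ at $x$ is a pair $(M_0,M_1)$ of rank-two lattices over $\mathcal O_S[[z]]$. Write $\sigma$ for Frobenius pullback on coefficients. Frobenius exchanges the two points, so $\tau\mathcal E$ has lattices $(\sigma M_1,\sigma M_0)$. The shtuka gives inclusions
$$M_0\subset\sigma M_1,\qquad \sigma M_0\subset M_1.$$
Their quotients are line bundles on $S$, which we call $\mathcal L_0$ and $\mathcal L_1$. Put $\omega=\mathcal L_1\otimes\mathcal L_0^{-1}$.

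Each inclusion has determinant $z$ times a unit. So each of $\det(M_0/z)$ and $\det(M_1/z)$ is isomorphic to the $q$-th power of the other. Both are therefore torsion, and hence numerically trivial. Below, $\equiv$ denotes numerical equivalence, written additively.

**Two families of rational curves.** Both $M_0$ and $\sigma^2M_0$ have colength one in $\sigma M_1$. Let $\Theta_0$ be the locus where they coincide. It is the zero scheme of the map of line bundles
$$M_0/z\sigma M_1\longrightarrow\sigma M_1/\sigma^2M_0=\mathcal L_1^{\,q}.$$
This map is a section of numerical class $\mathcal L_0+q\mathcal L_1$.

Similarly, $M_1$ and $\sigma^2M_1$ determine two lines $\mathcal L_1$ and $\mathcal L_0^{\,q}$ in $z^{-1}\sigma M_0/\sigma M_0$. Let $\Theta_1$ be the locus where these coincide. It is the zero scheme of a section of class $-\mathcal L_1-q\mathcal L_0$.

On $\Theta_0$, the modification $\mathcal F\subset\mathcal E$ with lattices $(M_0,\sigma M_0)$ satisfies $\tau\mathcal F=\mathcal F$. By (S2), it is locally constant. Conversely, for a constant $\mathcal F$, every lattice $M_1\supset\sigma M_0$ of colength one defines a point of $\Theta_0$. These constructions are mutually inverse over every base scheme. So $\Theta_0$ is, as a scheme, a disjoint union of copies of $\mathbb P^1_K$. On each copy,
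$$\mathcal L_1=\mathcal O(-1),\qquad \mathcal L_0=\mathcal L_1^{\,q}=\mathcal O(-q).$$

On $\Theta_1$, the bundle $\mathcal E'$, whose lattices are $(\sigma M_1,M_1)$, is locally constant. The remaining datum is an arbitrary sublattice $M_0\subset\sigma M_1$ of colength one. So $\Theta_1$ is also a disjoint union of projective lines. On each of them,
$$\mathcal L_0=\mathcal O(1),\qquad\mathcal L_1=\mathcal L_0^{\,q}=\mathcal O(q).$$

On a curve of either family, the other family is cut out by the condition that the variable lattice is fixed by $\sigma^2$. This condition defines exactly the $d=q^2+1$ rational points, each with multiplicity one. Put $\Theta=\Theta_0+\Theta_1$. The formulas above give, for every component $C$ of $\Theta$,
$$\Theta\equiv(q-1)\omega,\qquad\omega\cdot C=q-1,\qquad C^2=-2q. \tag{8}$$

**The graph and its eigenvalues.** Fix a bundle $\mathcal F$ on $X$ with compatible trivializations for all $i$, and choose the degree in (S1) so that $\mathcal F$ indexes a curve of $\Theta_0$. Replace $S$ by the connected component containing this curve. It has a $K$-point, so it is geometrically connected.

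Let the vertices of $\Gamma$ be the $v$ components of $\Theta$ on $S$, and let its edges be their intersection points. Then $\Gamma$ is bipartite and $d$-regular. If $A$ is its adjacency matrix, the intersection matrix of the components is $A-2q\,\mathrm{Id}$. By the Hodge index theorem, this matrix has at most one positive eigenvalue. Since $d>2q$, the graph is connected and its second eigenvalue is at most $2q$.

**Dimension of the code.** The effective divisor $\Theta$ meets each of its components positively. Hence $\Theta$ and $\omega$ are nef. Let $\mathcal K_S$ be the canonical class. Adjunction gives $\mathcal K_S\cdot C=2q-2$, and (8) yields
$$\omega^2=v,\qquad\mathcal K_S\cdot\omega=2v.$$

The Albanese map contracts every rational curve. The pullback of an ample class under this map is therefore nef and orthogonal to $\Theta$. Since $\Theta^2>0$, the Hodge index theorem makes this pullback numerically trivial. So the Albanese variety is trivial, and $\dim\operatorname{Pic}^0=0$. It follows that $\chi(\mathcal O_S)=1-h^1(\mathcal O_S)+h^2(\mathcal O_S)\ge1$.

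Since $(\mathcal K_S-3\omega)\cdot\omega<0$, Serre duality gives $h^2(\omega^{\otimes3})=0$. By Riemann–Roch,
$$h^0(\omega^{\otimes3})\ge\chi(\mathcal O_S)+\tfrac12(9v-6v)\ge v.$$

Choose a basis of the fibre of $\omega^{\otimes3}$ at each intersection point. Evaluation defines a linear map $H^0(S,\omega^{\otimes3})\to K^{E(\Gamma)}$. On the curve corresponding to a vertex $u$, the bundle $\omega^{\otimes3}$ has degree $3(q-1)$. The evaluations of its sections on that curve form an RS code $A_u$ of this degree. Thus the global evaluation map lands in $\mathcal T$.

This map is injective. A section in its kernel has $d>3(q-1)$ zeros on each curve, so it vanishes on $\Theta$. It then comes from a section of $\omega^{\otimes3}(-\Theta)$. That bundle has no nonzero section, because its intersection with the nef class $\omega$ is $(4-q)v<0$. Hence $\dim\mathcal T\ge v$.

**Growth of the graphs.** By (S1), increasing $i$ by one multiplies $v=\omega^2$ by a bounded covering degree. It remains to show that $v\to\infty$.

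Moving along an edge of $\Gamma$ changes the corresponding constant bundle by an elementary modification at $x$, and every such modification in the appropriate direction occurs. Alternately enlarging and shrinking the lattice of $\mathcal F$ at $x$ gives infinitely many distinct subsheaves of its generic fibre. They all agree away from $x$, and their isomorphism classes are vertices of $\Gamma$.

Between two distinct such subsheaves there are only finitely many isomorphisms, and none is the identity on the generic fibre. For large $i$, none is congruent to the identity modulo $I$, so none preserves the trivialization. Any finite collection of these subsheaves therefore gives distinct vertices once $i$ is large. Thus $v\to\infty$. ∎
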